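# On the Size of Exact Relaxations in Ordered Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex ordered median problems can be solved by a compact convex relaxation when the data form well-separated clusters. The answer depends only on the number of distinct weights. For $m$ points and weights taking $h+1$ values, an explicit linear program of size $O(m^{2h+2})$ recovers the optimal solutions of every sufficiently separated instance. Conversely, for every large fixed $h$, every large $m$ and every such weight vector, there are arbitrarily well-separated Euclidean instances on which any linear or semidefinite relaxation with this property has size $m^{\Omega(h)}$. Hence a family of weights admits polynomial-size exact relaxations on separated data if and only if its number of distinct values is bounded. The difficulty persists on the real line. There the problem is NP-hard for every efficiently computable family with $m^{\Omega(1)}$ distinct values, even when the clusters are given, and exact linear relaxations need size $2^{\Omega(h/\log h)}$. In particular, the convex ordered median problem is strongly NP-hard on paths, with discrete or continuous facilities, for weights within a factor $1+1/m$ of those of the $p$-median.

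## 1. Introduction

The $p$-median problem is NP-hard, but its linear programming (LP) relaxation is often exact when the demand points form clear clusters. Once the clusters are evident, the problem splits into independent single-facility problems, and a dual solution certifies the split.

Ordered median problems replace the sum of the allocation distances by a weighted sum of the sorted distances. Blanco, Laborda and Martínez-Antón [4] showed that their standard LP relaxation behaves much worse. For the $p$-center problem on points without repeated distances, for example, it is not exact however well the points are clustered. They conjectured that this relaxation improves as the weights approach those of the $p$-median. They also called for formulations with stronger recovery properties, and for algorithms that exploit clusterability.

This raises a question about all formulations at once. For which weights can the failure be repaired by a better formulation, and for which is it caused by sorting itself? We answer this question for separated instances and all non-increasing, nonnegative weights.

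## 2. Related Literature

Exact recovery by the $p$-median LP on clustered data was studied by Nellore and Ward [23], Awasthi et al. [2], and Del Pia and Ma [11]. Chekuri and Gupta [9] proved that a covering LP solves $2$-perturbation-resilient $p$-center instances. For ordered medians, formulations were given in [5, 6, 24] and compared in [21]. The work closest to ours is [4], which characterizes recovery for one particular relaxation.

On paths and trees, Tamir [28] solved the $k$-sum problem in polynomial time. Weights with a fixed number of distinct values are treated in [18, 26], and enumeration of thresholds also underlies the approximation algorithms in [1, 7, 8]. For general weights, Puerto and Rodríguez-Chía [25] showed that there is no polynomial-size finite dominating set, even on paths. This excludes one algorithmic approach but does not prove hardness. Byrka, Sornat and Spoerhase [7] observed that dynamic programming on trees appears to fail, and that centers cannot be chosen cluster by cluster even if the clusters are known. We know of no earlier hardness proof for non-increasing weights on paths, on trees, or on separated instances.

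Our size bounds use the theory of extended formulations [12, 15], in particular the lower bounds of Lee, Raghavendra and Steurer [19] and of Göös, Jain and Watson [14]. Parameterized extension complexity was studied for independent sets in [13].

### Contribution and Organization

Let $h$ be the number of strict decreases in the weight vector. The main results are the following.

1. On separated instances, the worst-case size of an exact relaxation is $m^{\Theta(h)}$ for large fixed $h$, whatever the positions and heights of the decreases (Theorems 4 and 6). The lower bound is unconditional and includes semidefinite relaxations. It yields a complete dichotomy (Theorem 7), which has a computational counterpart (Theorem 8).
2. On the real line, every weight vector can encode the stable set problem of any graph whose size is at most a constant fraction of $h$ (Proposition 9). This gives NP-hardness and nearly exponential size bounds (Theorems 10 and 11).

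Thus the $p$-center problem can be repaired, while some problems arbitrarily close to the $p$-median cannot. The upper bound combines known techniques. The main new ingredients are the two encodings in Propositions 5 and 9, which work for an arbitrary prescribed weight vector.

Section 3 fixes the definitions. Section 4 proves the dichotomy, Section 5 treats the line, and Section 6 specializes the results to particular weights. Section 7 concludes.

## 3. The Discrete Ordered Median Problem

Let $P=\{a_1,\dots,a_m\}$, $m\ge2$, be a metric space with distances $d_{ij}$. Throughout, a *weight vector* satisfies $\lambda_1\ge\dots\ge\lambda_m\ge0$ and $\lambda_1>0$. Put $\Delta_k=\lambda_k-\lambda_{k+1}$ for $k<m$, and $\Delta_m=\lambda_m$.

For $Q\subseteq P$, let $d_i(Q)$ be the distance from $a_i$ to $Q$. Let $d_{(r)}(Q)$ be the $r$th largest of these distances, and $\theta_k(Q)$ the sum of the $k$ largest. The discrete ordered median problem (DOMP) minimizes
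$$
\mathrm{OM}(Q)=\sum_{r=1}^m\lambda_r\,d_{(r)}(Q)=\sum_{k=1}^m\Delta_k\,\theta_k(Q) \tag{1}
$$
over the sets $Q$ of $p$ centers. We write $\mathrm{OPT}$ for the optimal value, $\chi^Q$ for the incidence vector of $Q$, and
$$
\mathcal O=\operatorname{conv}\{\chi^Q: Q\text{ is optimal}\}.
$$

**Definition 1 (Steps).** A *step* of $\lambda$ is an index $k\in[m-1]$ with $\Delta_k>0$. The steps are denoted by $k_1<\dots<k_h$, where $h=h(\lambda)$.

So $\lambda$ takes $h+1$ distinct values, and
$$
j\le k_j\le m-1-(h-j). \tag{2}
$$

**Definition 2 (Separated Instances).** An instance is *$\rho$-separated* if $P$ has a partition into $p$ nonempty clusters such that, for some $\delta>0$ and $L>\rho\delta$, distances within a cluster are at most $\delta$ and distances between clusters are at least $L$. A *transversal* consists of one point from each cluster.

**Lemma 1.** *In an $m$-separated instance every optimal set is a transversal. Under any transversal, each point is served by the center of its own cluster.*

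*Proof.* A set that misses a cluster costs at least $\lambda_1L$, and a transversal costs at most $\lambda_1m\delta<\lambda_1L$. The second claim follows from $L>\delta$. ∎

**Definition 3 (Relaxation and Recovery).** A *relaxation* of an instance is a program $\min\{c(\xi):\xi\in\mathcal K\}$ with $c$ affine, together with an affine map $\xi\mapsto y(\xi)\in\mathbb R^m$. For every feasible $Q$ there must be a point $\xi_Q\in\mathcal K$ with $y(\xi_Q)=\chi^Q$ and $c(\xi_Q)=\mathrm{OM}(Q)$.

The relaxation is *linear of size $s$* if $\mathcal K$ is defined by $s$ linear inequalities. It is *semidefinite of size $s$* if $\mathcal K$ is defined by a linear matrix inequality of order $s$. Equations and variables are not counted.

The relaxation *recovers* the instance if its value is $\mathrm{OPT}$ and $y$ maps its set of optimal solutions onto $\mathcal O$.

The relaxation may depend on $P$, $p$ and $\lambda$ in any way. Linear relaxations are semidefinite relaxations with diagonal matrices. If the optimal set $Q$ is unique, recovery means that every optimal solution of the relaxation has $y=\chi^Q$, as in [11].

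A *lift* of a polytope is a set $\mathcal K$ as above that maps affinely onto it. If a relaxation of size $s$ recovers an instance, then adding the equation $c(\xi)=\mathrm{OPT}$ gives a lift of size $s$ of $\mathcal O$, and hence of every affine image of $\mathcal O$.

The definition in [4] asks only for one integral optimal solution, which amounts to equality of the optimal values. That condition alone admits no size lower bound, since the single inequality $c(\xi)\ge\mathrm{OPT}$ enforces it. The next lemma shows that equality of values implies recovery as soon as it is stable under perturbation.

**Lemma 2.** *Consider a relaxation and an affine map $g$ on its variables, and put $g_Q=g(\xi_Q)$. Suppose that*
$$
\inf_{\xi\in\mathcal K}\big(c(\xi)+w^\top g(\xi)\big)=\min_Q\big(\mathrm{OM}(Q)+w^\top g_Q\big)
$$
*for all $w$ in a dense subset of a neighborhood of $0$. Then the relaxation has value $\mathrm{OPT}$, and $g$ maps its optimal set onto $\operatorname{conv}\{g_Q:Q\text{ optimal}\}$.*

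*Proof.* Fix $\xi\in\mathcal K$. By continuity, $c(\xi)+w^\top g(\xi)\ge\min_Q(\mathrm{OM}(Q)+w^\top g_Q)$ for all small $w$. Taking $w=0$ gives $c(\xi)\ge\mathrm{OPT}$.

For small $w$ the minimum is attained at an optimal $Q$. So $c(\xi)=\mathrm{OPT}$ implies $w^\top g(\xi)\ge\min_{Q\text{ optimal}}w^\top g_Q$, first for small $w$ and then, by scaling, for all $w$. Thus $g(\xi)$ lies in the stated convex hull. The reverse inclusion follows by taking convex combinations of the points $\xi_Q$. ∎

**Remark 1 (Ties).** With $g=y$, the vector $w$ consists of facility opening costs, and for generic $w$ the optimum is unique. Our lower bounds therefore also apply to any relaxation that returns the correct value whenever arbitrarily small generic opening costs are added to its objective.

Both of our constructions control the sorting in the same way. Put $M=20m^2$. A *block* is an interval $B$ of ranks, and its *level* is
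$$
\ell_B=M+4(m-\min B).
$$
A *window* is a block $\{k,k+1\}$ where $k$ is a step.

**Lemma 3.** *Partition $[m]$ into blocks, and distribute the $m$ allocation distances so that each block $B$ receives $|B|$ of them. Suppose that the distances in the last block are at most $1$, and that those in every other block $B$ lie in $[\ell_B-1,\ell_B+2]$. Then, after sorting, the distances of each block occupy its ranks. In particular, a window $\{k,k+1\}$ that receives $a$ and $b$ contributes*
$$
\lambda_{k+1}(a+b)+\Delta_k\max\{a,b\}=\frac{\lambda_k+\lambda_{k+1}}2(a+b)+\frac{\Delta_k}2|a-b| \tag{3}
$$
*to the objective.*

*Proof.* The levels are at least $M$ and decrease by at least $4$ from one block to the next. Both sides of (3) equal $\lambda_k\max\{a,b\}+\lambda_{k+1}\min\{a,b\}$. ∎

The distances $a$ and $b$ in (3) may come from clusters that are arbitrarily far apart. Each window can therefore couple two clusters, regardless of their separation.

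## 4. Integrality Recovery on Separated Instances

### 4.1. Few Steps: The Threshold Relaxation

Let $S$ be the set of steps. Let $\mathcal T$ be the set of vectors $t=(t_k)_{k\in S}$ whose entries are distances $d_{ij}$, including zero. Thus $|\mathcal T|\le m^{2h}$. For $t\in\mathcal T$ define
$$
\kappa_t=\sum_{k\in S}k\Delta_kt_k,\qquad \varphi_t(s)=\lambda_ms+\sum_{k\in S}\Delta_k(s-t_k)_+ .
$$
The function $\varphi_t$ is convex and non-decreasing, and $\varphi_t(0)=0$.

We have $\theta_k(Q)=\min_u\{ku+\sum_i(d_i(Q)-u)_+\}$, with the minimum attained at $u=d_{(k)}(Q)$ [24]. Therefore
$$
\mathrm{OM}(Q)=\min_{t\in\mathcal T}\Big(\kappa_t+\sum_i\varphi_t(d_i(Q))\Big). \tag{4}
$$

The *threshold relaxation* is the disjunctive union [3] of the $p$-median relaxations with costs $\varphi_t$:
$$
\begin{aligned}
\min\quad&\sum_{t\in\mathcal T}\Big(\kappa_t\nu_t+\sum_{i,j}\varphi_t(d_{ij})z^t_{ij}\Big)\\
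\text{s.t.}\quad&\sum_jz^t_{ij}=\nu_t,\qquad \sum_jy^t_j=p\,\nu_t,\qquad 0\le z^t_{ij}\le y^t_j\le\nu_t\qquad\forall i,j,t,\\
&\sum_t\nu_t=1,\qquad y=\sum_ty^t .
\end{aligned}
$$
By (4), this is a linear relaxation of size $O(m^{2h+2})$.

**Theorem 4.** *The threshold relaxation recovers:*

1. *every $(1+n_+/n_-)$-separated instance, where $n_+$ and $n_-$ are the largest and smallest cluster sizes, and hence every $m$-separated instance;*
2. *every instance on the real line.*

*Proof.* Every feasible solution is a convex combination of solutions with a single $\nu_t=1$. So fix $t$, write $\varphi=\varphi_t$, and let $(y,z)$ satisfy $\sum_jz_{ij}=1$, $\sum_jy_j=p$ and $0\le z_{ij}\le y_j\le1$. Put
$$
V=\kappa_t+\sum_{i,j}\varphi(d_{ij})z_{ij}.
$$
It suffices to show that $V\ge\mathrm{OPT}$, and that equality implies $y\in\mathcal O$.

*Part 1.* If $\varphi(L)=0$, then $\lambda_m=0$ and every $t_k$ is at least $L$. In that case $V\ge\kappa_t\ge L\sum_r\lambda_r>\delta\sum_r\lambda_r\ge\mathrm{OPT}$.

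If $\varphi(L)>0$, we use a dual certificate of the type in [2, 11, 23]. By convexity, $\varphi(L)>(1+n_+/n_-)\varphi(\delta)$. So there is an $\omega$ with
$$
n_+\varphi(\delta)<\omega<n_-\big(\varphi(L)-\varphi(\delta)\big).
$$
For a cluster $\Gamma$ and $j\in\Gamma$, put
$$
g_j=\sum_{i\in\Gamma}\varphi(d_{ij}),\qquad g_\Gamma=\min_{j\in\Gamma}g_j,\qquad \alpha_\Gamma=\frac{\omega+g_\Gamma}{|\Gamma|}.
$$
Since $0\le g_\Gamma\le|\Gamma|\varphi(\delta)$, we have $\varphi(\delta)<\alpha_\Gamma<\varphi(L)$. Hence, for $i\in\Gamma$,
$$
\sum_j\varphi(d_{ij})z_{ij}=\alpha_\Gamma-\sum_j\big(\alpha_\Gamma-\varphi(d_{ij})\big)z_{ij}\ \ge\ \alpha_\Gamma-\sum_{j\in\Gamma}\big(\alpha_\Gamma-\varphi(d_{ij})\big)y_j .
$$
Equality requires $z_{ij}=0$ for $j\notin\Gamma$ and $z_{ij}=y_j$ for $j\in\Gamma$, and therefore $y(\Gamma)=1$. Summing over all $i$, the terms $\omega(1-y(\Gamma))$ cancel, and we get
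$$
V\ge\kappa_t+\sum_\Gamma g_\Gamma+\sum_\Gamma\sum_{j\in\Gamma}(g_j-g_\Gamma)y_j .
$$
By (4), every transversal $Q$ consisting of minimizers of $g_j$ satisfies $\kappa_t+\sum_\Gamma g_\Gamma\ge\mathrm{OM}(Q)\ge\mathrm{OPT}$. Thus $V\ge\mathrm{OPT}$.

If equality holds, all these transversals are optimal, and $y$ restricts on each cluster to a probability distribution on the minimizers. Sampling independently in each cluster shows that $y\in\mathcal O$. Finally, $1+n_+/n_-\le m$, which gives the claim about $m$-separated instances.

*Part 2.* Number the points from left to right and apply systematic sampling [20]. Put $Y_j=y_1+\dots+y_j$, take $U$ uniform in $[0,1)$, and include $a_j$ in $Q$ if $[Y_{j-1},Y_j)$ meets $U+\mathbb Z$. Then $|Q|=p$ and $\mathbb E\chi^Q=y$. A set $I$ of consecutive points is missed with probability $(1-y(I))_+$.

The set $I_i(s)=\{j:\varphi(d_{ij})\le s\}$ is consecutive, so
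$$
\mathbb E\,\varphi(d_i(Q))=\int_0^\infty\big(1-y(I_i(s))\big)_+\,ds\le\int_0^\infty\sum_{j\notin I_i(s)}z_{ij}\,ds=\sum_j\varphi(d_{ij})z_{ij}.
$$
By (4), $V\ge\mathbb E\,\mathrm{OM}(Q)\ge\mathrm{OPT}$. In case of equality, $Q$ is almost surely optimal, and so $y\in\mathcal O$. ∎

### 4.2. Many Steps: Encoding Constraints by Sorting

A *$(K,N)$-system* has variables with values in a set $[n]$, and constraints indexed by $e\in[K]$. Constraint $e$ involves at most three variables. It is given by a nonempty list $R_e$ of at most $N$ allowed assignments $\tau$ to these variables. A *solution* is an assignment to all variables whose restriction to each constraint is allowed.

We represent each constraint by a cluster, in which the choice of center selects an allowed assignment. Windows penalize disagreement through the term $|a-b|$ in (3). One further distance per cluster cancels the term $a+b$.

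**Proposition 5.** *Let a $(K,N)$-system and an integer $\rho\ge m$ be given, where $m\ge41K^2N$. Let $\lambda\in\mathbb R^m$ be any weight vector with $h(\lambda)\ge8K$. Then there are a number $C$ and a $\rho$-separated Euclidean instance with $m$ points, weights $\lambda$, and clusters $\Gamma_0$ and $\Gamma_e=R_e\times\mathbb F_2^3$ for $e\in[K]$, such that:*

1. *$\mathrm{OPT}\ge C$, with equality if and only if the system has a solution;*
2. *in case of equality, the families $(\tau_e)_{e\in[K]}$ selected by optimal sets are exactly the restrictions of solutions.*

*For rational $\lambda$, the distance matrix and $C$ are rational and computable in polynomial time.*

*Proof.* Here $p=K+1$. For each variable $v$, list the constraints that contain it. Call $(v,e,e')$ a *link* if $e$ and $e'$ are consecutive in this list. There are $W\le3K$ links, and constraint $e$ belongs to $w_e\le6$ of them. A family $\tau_e\in R_e$ comes from a solution exactly when $\tau_e(v)=\tau_{e'}(v)$ on every link.

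*Blocks.* We partition the ranks as follows.

- The first $K$ ranks are singleton *price blocks* $\{e\}$. By (2), $\lambda_e\ge\lambda_{k_K}>0$ for $e\in[K]$.
- The last $p$ ranks form the last block.
- Each link receives one of the windows $\{k,k+1\}$ with $k=k_{K+1},k_{K+3},\dots,k_{K+2W-1}$. These windows are disjoint. By (2) and $h\ge8K$, they lie between ranks $K+1$ and $m-p$.
- At least $m-8K-1\ge32K^2N$ ranks remain, in at most $W+1\le4K$ intervals. One of these intervals has at least $8KN$ ranks. Inside it, choose a *bulk block* of exactly $\sum_e(8|R_e|-2-w_e)$ ranks.
- Every other rank is a singleton *filler block*.

*Distances in $\Gamma_e$.* Label one of the seven nonzero vectors of $\mathbb F_2^3$ by the price block $\{e\}$. Label $w_e$ others by the windows of the links that contain $e$. For such a window $B=\{k,k+1\}$, let $v_B$ be the variable of its link, and put $\bar\lambda_B=(\lambda_k+\lambda_{k+1})/2$. Define
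$$
\pi_e(\tau)=\frac1{\lambda_e}\sum_B\bar\lambda_B\,\frac{\tau(v_B)}{6n},
$$
where the sum is over these $w_e$ windows. Since $\bar\lambda_B\le\lambda_e$, we have $\pi_e(\tau)\in[0,1]$. Set
$$
d\big((\tau,x),(\tau,x+u)\big)=
\begin{cases}
\ell_B+\tau(v_B)/(6n)&\text{if $u$ is labeled by the window }B,\\
\ell_{\{e\}}-\pi_e(\tau)&\text{if $u$ is labeled by }\{e\}.
\end{cases}
$$
This is symmetric because $u+u=0$. All other distances between distinct points of $\Gamma_e$ equal the level of the bulk block.

*Remaining distances.* The cluster $\Gamma_0$ consists of a hub $o$ and one point $f_r$ for each filler rank $r$. Put $d(o,f_r)=\ell_{\{r\}}$ and $d(f_r,f_{r'})=M+4m$ for $r\ne r'$. Points of different clusters are at distance $L=(\rho+1)(M+4m)$.

Since $\sum_ew_e=2W$, there are exactly $m$ points. All nonzero distances within clusters lie in $[M,M+4m]$, so the instance is $\rho$-separated.

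*The distances are Euclidean.* Put $G_{ab}=(L^2-d_{ab}^2)/2$, so that $G_{aa}+G_{bb}-2G_{ab}=d_{ab}^2$. The matrix $G$ is block diagonal. On each cluster,
$$
2G=(L^2-M^2)\mathbf 1\mathbf 1^\top+(M^2I-E),
$$
where $E$ has zero diagonal and off-diagonal entries $d_{ab}^2-M^2\in[0,9Mm]$. The row sums of $E$ are at most $9Mm^2<M^2$. Hence $G$ is positive semidefinite, and it is the Gram matrix of a realization of the instance in $\mathbb R^m$.

*The objective.* By Lemma 1 we need only consider transversals. Replacing a center $f_r$ by $o$ exchanges the distances of these two points and decreases the other distances in $\Gamma_0$. So it does not increase the objective.

Consider the transversal formed by $o$ and points $(\tau_e,x_e)\in\Gamma_e$. Lemma 3 applies. Let $C=\sum_B\ell_B\sum_{r\in B}\lambda_r$, where $B$ runs over all blocks except the last. Beyond its share of $C$, the window $B=\{k,k+1\}$ of a link $(v,e,e')$ contributes
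$$
\bar\lambda_B\,\frac{\tau_e(v)+\tau_{e'}(v)}{6n}+\frac{\Delta_k}{12n}\,|\tau_e(v)-\tau_{e'}(v)|,
$$
and the price block $\{e\}$ contributes $-\lambda_e\pi_e(\tau_e)$. The other blocks contribute nothing further. The linear terms cancel by the definition of $\pi_e$. Therefore
$$
\mathrm{OM}(Q)=C+\frac1{12n}\sum_{(v,e,e')}\Delta_{k(v,e,e')}\,|\tau_e(v)-\tau_{e'}(v)|,
$$
where $k(v,e,e')$ is the step assigned to the link. Every coefficient in this sum is positive, and both claims follow. ∎

### 4.3. The Dichotomy

We use three known results. The *psd rank* of a nonnegative matrix $A$ is the least $s$ such that $A_{ij}=\operatorname{tr}(X_iY_j)$ for positive semidefinite matrices $X_i,Y_j$ of order $s$. For $f:\{0,1\}^q\to\mathbb R_+$, let $\deg_{\rm sos}f$ be the least $D$ such that $f$ agrees on the cube with a sum of squares of polynomials of degree at most $D/2$.

- **(F1)** [12, 15] Suppose a polytope has a semidefinite lift of size $s$. Evaluate any finite family of affine functions that are nonnegative on the polytope at any finite family of its points. The resulting matrix has psd rank at most $s+2$. (The additive constant accounts for affine terms.)
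- **(F2)** [19, Theorem 1.8] For each $f:\{0,1\}^q\to\mathbb R_+$ there is a $C_f>0$ with the following property. For $n\ge2q$, the matrix with entries $f(u_{i_1},\dots,u_{i_q})$, indexed by $i_1<\dots<i_q$ in $[n]$ and by $u\in\{0,1\}^n$, has psd rank at least $C_f(n/\log n)^{(\deg_{\rm sos}f-2)/4}$.
- **(F3)** [16, 27] There are constants $a,b>0$ with the following property. For every large $q$ there is an unsatisfiable system of at most $aq$ linear equations over $\mathbb F_2$, each in three of $q$ variables, for which the function $f=(\text{number of violated equations})-1$ has $\deg_{\rm sos}f\ge bq$.

**Theorem 6.** *There are absolute constants $c_0>0$ and $h_0$ such that the following holds for all $h\ge h_0$ and $m\ge m_0(h)$. For every weight vector $\lambda\in\mathbb R^m$ with at least $h$ steps, and for every $\rho$, there is a $\rho$-separated Euclidean instance with weights $\lambda$ that is not recovered by any linear or semidefinite relaxation of size less than $m^{c_0h}$.*

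*Proof.* We may assume that $\rho$ is an integer and $\rho\ge m$. Let $q=\lfloor h/(8a)\rfloor$. Take the $K\le h/8$ equations and the function $f$ from (F3). Put
$$
n=\big\lfloor(m/(41K^2))^{1/3}\big\rfloor .
$$
Form a $(K,n^3)$-system on $q$ variables with values in $[n]$. Constraint $e$ involves the variables of equation $e$ and allows all $n^3$ assignments. Every map $\sigma:[q]\to[n]$ is then a solution. Apply Proposition 5.

Consider the linear map $y\mapsto\zeta$ given by $\zeta_{e,\tau}=\sum_xy_{(\tau,x)}$, where the sum is over the eight points of $\Gamma_e$ with first coordinate $\tau$. It sends $\mathcal O$ onto the convex hull $\mathcal M$ of the vectors $\zeta^\sigma$, where $\zeta^\sigma_{e,\tau}$ indicates that $\sigma$ restricts to $\tau$ on $e$. A recovering relaxation of size $s$ thus gives a lift of $\mathcal M$ of size $s$.

As in [14, 19], we use the number of violated constraints as a slack. For $u\in\{0,1\}^n$ define
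$$
A_u(\zeta)=-1+\sum_e\ \sum_{\tau:\ u\circ\tau\text{ violates equation }e}\zeta_{e,\tau}.
$$
Then $A_u(\zeta^\sigma)=f(u_{\sigma(1)},\dots,u_{\sigma(q)})\ge0$, so $A_u$ is nonnegative on $\mathcal M$. Restricting to increasing maps $\sigma$ gives the matrix of (F2). By (F1),
$$
s+2\ge C_f\,(n/\log n)^{(bq-2)/4}.
$$
For fixed $h$, the function $f$ is fixed and $n=\Theta(m^{1/3})$. Choose $h_0$ so that (F3) applies, $bq>26$ and $q\ge h/(16a)$. For large $m$ we obtain $s\ge m^{bq/13}\ge m^{c_0h}$, with $c_0=b/(208a)$. The threshold on $m$ depends only on $h$. ∎

**Theorem 7 (Dichotomy).** *Let $\lambda^m\in\mathbb R^m$, $m\ge2$, be any sequence of weight vectors. The following are equivalent.*

1. *The number of distinct entries of $\lambda^m$ is bounded.*
2. *All $m$-separated instances with weights $\lambda^m$ are recovered by linear relaxations of size $m^{O(1)}$.*
3. *All $m$-separated Euclidean instances with weights $\lambda^m$ are recovered by semidefinite relaxations of size $m^{O(1)}$.*

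*The same holds if the separation $m$ is replaced by any larger function of $m$.*

*Proof.* Theorem 4 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If 1 fails, then for every $h$ there are arbitrarily large $m$ with $h(\lambda^m)\ge h$. Theorem 6 then excludes every fixed exponent in 3. ∎

The next result concerns only the optimal value. It therefore applies to every efficiently constructible LP that is exact in the weaker sense of [4]. We call a sequence $(\lambda^m)$ *explicit* if it is rational and $\lambda^m$ is computable in time $m^{O(1)}$. ETH denotes the exponential time hypothesis [17].

**Theorem 8.** *Assume ETH, and consider $m$-separated Euclidean instances given by their distance matrix and their clusters.*

1. *For every explicit sequence with $h(\lambda^m)\to\infty$, the value $\mathrm{OPT}$ cannot be computed in polynomial time.*
2. *If $\lambda$ is part of the input, $\mathrm{OPT}$ cannot be computed in time $F(h)\,|I|^{o(h/\log h)}$ for any function $F$, where $|I|$ is the input length.*

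*Proof.* The existence of a $k$-clique in an $n$-vertex graph with at least one edge is expressed by a $(K,n^2)$-system with $K=\binom k2$. Find the least $m\ge41K^2n^2$ with $h(\lambda^m)\ge8K$. This $m$ is at most $41K^2n^2$ plus a function of $k$. By Proposition 5, a polynomial algorithm in part 1 would decide $k$-clique in time $F(k)n^{O(1)}$, which contradicts ETH [10].

For part 2, Marx [22] proved under ETH that systems of $K$ binary constraints over a domain of size $n$ cannot be solved in time $F(K)n^{o(K/\log K)}$. Apply Proposition 5 with $h=8K$, $m=41K^2n^2$ and $\lambda=(h,h-1,\dots,1,0,\dots,0)$. ∎

## 5. Integrality Recovery on the Real Line

On the line, we can no longer assign each candidate center its own price, because moving a center changes all distances at the same speed. We instead cancel the unwanted linear terms with other steps of $\lambda$.

For a graph $G=(V,E)$ with $V\neq\emptyset$ and for $\beta\in\{0,\frac12\}$, define
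$$
F_\beta(x)=\sum_{uv\in E}x_ux_v-\beta\sum_{v\in V}x_v,\qquad x\in\{0,1\}^V .
$$
The minimizers of $F_0$ are the stable sets. Removing an endpoint of a selected edge strictly decreases $F_{1/2}$. Hence $\min F_{1/2}=-\alpha(G)/2$, where $\alpha(G)$ is the stability number.

**Proposition 9.** *Let $\lambda\in\mathbb R^m$ be any weight vector with $h(\lambda)\ge12|E|+7|V|$, and let $\rho\ge m$ be an integer. There is a $\rho$-separated instance of $m$ distinct points on the real line, with feasible sets $Q_x$ for $x\in\{0,1\}^V$, such that every optimal set is some $Q_x$ and*
$$
\mathrm{OM}(Q_x)=C+\varepsilon F_\beta(x)
$$
*for constants $C$ and $\varepsilon>0$. Each $x_v$ is a coordinate of $\chi^{Q_x}$. For rational $\lambda$, the construction takes polynomial time.*

*Proof.* Put $n=|V|$ and $J=3|E|+n$.

*Frames.* Consider the $J$ *frames* $\{k-1,k,k+1,k+2\}$ with central steps $k=k_2,k_6,\dots,k_{4J-2}$. They are disjoint. By (2), they lie between ranks $1$ and $m-(h-4J+1)\le m-2n-2$.

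The *strength* of a frame is $\mu=\max\{\Delta_{k-1},\Delta_k,\Delta_{k+1}\}$. Let $\varepsilon>0$ be the least $\Delta_k$ over the central steps. Every frame has strength at least $\varepsilon$.

*Vertex clusters.* We describe each cluster in its own coordinates. The cluster of $v\in V$ has two *core* points, $0$ and $1$, and $Q_x$ selects the core point $x_v$. The other points of the cluster are of two kinds. For a block $B$ and an *offset* $\eta\in[-1,1]$:

- a *left point* lies at $-\ell_B-\eta$, and its distance to the center is $\ell_B+\eta+x_v$;
- a *right point* lies at $1+\ell_B+\eta$, and its distance to the center is $\ell_B+\eta+1-x_v$.

These distances lie in the range required by Lemma 3. The points are created by two gadgets.

*Linear gadget.* Given a frame of strength $\mu$, a vertex $v$ and a number $c$ with $|c|\le\mu$, choose a window $\{j,j+1\}$ in the frame with $\Delta_j=\mu$. Give it a left point of $v$ with offset $\eta=c/\mu$ and a right point of $v$ with offset $0$.

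The sum of the two distances is constant, and $\max\{\eta+x_v,\,1-x_v\}=1+\eta x_v$ for binary $x_v$. By (3), the window contributes $c\,x_v$ plus a constant.

*Product gadget.* Given a frame with central step $k$ and an edge $uv$, put $\eta=1-\varepsilon/\Delta_k\in[0,1)$. Split the frame into three blocks:

| Block | Points |
|---|---|
| $\{k-1\}$ | a left point of $v$ with offset $0$ |
| $\{k,k+1\}$ | a left point of $u$ with offset $0$, and a right point of $v$ with offset $\eta$ |
| $\{k+2\}$ | a right point of $u$ with offset $0$ |

Checking the four binary cases gives
$$
\max\{x_u,\ \eta+1-x_v\}=1+\eta-x_v+(1-\eta)x_ux_v .
$$
So, up to a constant, the frame contributes
$$
\lambda_{k-1}x_v+\lambda_{k+1}(x_u-x_v)-\Delta_kx_v+\varepsilon x_ux_v-\lambda_{k+2}x_u
=\varepsilon x_ux_v+\Delta_{k+1}x_u+\Delta_{k-1}x_v. \tag{5}
$$

*Assembly.* Give each edge three frames, and use the weakest for its product gadget. The linear coefficients in (5) are at most the strength of that frame. So linear gadgets in the other two frames can cancel them exactly. Give each vertex $v$ one frame, with a linear gadget for $-\beta\varepsilon x_v$. The total contribution of all gadgets is $\varepsilon F_\beta(x)$ plus a constant. Every vertex cluster has equally many left and right points.

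Choose $p\in\{n+1,n+2\}$ so that $m-p-n$ is even. The last $p+n$ ranks form the last block. It receives $p$ zeros from the centers and $n$ ones from the unselected core points.

The gadgets use an even number of ranks, so an even number of ranks remain. Make each of them a singleton block. Create a filler cluster with one core point $0$, a point $\ell_{\{r\}}$ for half of the remaining ranks $r$, and a point $-\ell_{\{r\}}$ for the other half. If $p=n+2$, add a cluster consisting of one core point. The core points of these additional clusters belong to every $Q_x$.

There are now $m$ points. They are distinct, since points on the same side of a cluster belong to different blocks. Every point lies within $4m$ of one of the positions $-M$, $0$, $M$ of its cluster, so cluster diameters are at most $3M$. Place the origins of consecutive clusters $3M(\rho+2)$ apart. The instance is $\rho$-separated, and Lemma 3 gives the formula for $\mathrm{OM}(Q_x)$.

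*No other set is optimal.* By Lemma 1 it suffices to consider a transversal $Q$ with a non-core center. Round every point to the nearest of the positions $-M$, $0$, $M$ of its cluster. This changes each $\theta_k$ by at most $8m^2$.

Let $A$ be the number of non-core points. The rounded value of $\theta_k(Q_x)$ is $M\min\{k,A\}$.

Now take a cluster in which $Q$ has a non-core center. Suppose it has $q\ge1$ points on each side and $q'\ge1$ core points. Its nonzero rounded distances are $q$ copies of $2M$ and $q'$ copies of $M$. Their sum exceeds the sum $2qM$ for a core center by at least $M$.

Thus the rounded distances of $Q$ lie in $\{0,M,2M\}$, include $2M$, and sum to at least $(A+1)M$. If the $k$ largest are all nonzero, they sum to at least $(k+1)M$. Otherwise they sum to at least $(A+1)M$. In both cases
$$
\theta_k(Q)-\theta_k(Q_x)\ge M-16m^2>0 .
$$
This holds for every $k$, so $\mathrm{OM}(Q)>\mathrm{OM}(Q_x)$ by (1). ∎

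**Theorem 10.**

1. *Let $(\lambda^m)$ be an explicit sequence with $h(\lambda^m)\ge m^\gamma$ for some $\gamma>0$ and all large $m$. Then the DOMP with these weights is NP-hard on $m$-separated instances on the real line.*
2. *For every weight vector with $h$ steps, $h$ large, and for every $\rho$, there is a $\rho$-separated instance on the real line for which every recovering linear relaxation has size $2^{\Omega(h/\log h)}$. For semidefinite relaxations the same holds with the bound $2^{\Omega(h^{1/26})}$.*

*Proof.* For part 1, given $G$, choose a polynomially bounded $m$ with $h(\lambda^m)\ge12|E|+7|V|$. Proposition 9 with $\beta=\frac12$ gives $\mathrm{OPT}=C-\varepsilon\alpha(G)/2$, and computing $\alpha(G)$ is NP-hard.

For part 2, take $\beta=0$. Then $\mathcal O$ projects onto the stable set polytope of $G$. There are bounded-degree graphs on $n$ vertices for which every polyhedral lift of this polytope has size $2^{\Omega(n/\log n)}$ [14, Theorem 1 and the remark following it]. For these graphs we can take $n=\Theta(h)$.

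There are also graphs on $n$ vertices for which every semidefinite lift has size $2^{\Omega(n^{1/13})}$ [19, Corollary 1.2]. For these we can take $n=\Theta(\sqrt h)$. ∎

**Remark 2 (The Role of the Dimension).** For some weights, separated instances on the line are solvable with $2^hm^{O(1)}$ operations. This is why Section 4 uses higher dimensions. Take $\lambda_r=1$ for $r\le m-h$, followed by $h$ strictly decreasing values with $\sum_r(1-\lambda_r)<1$.

If $p\ge h$, the last $h$ distances vanish and the problem is the $p$-median. Suppose $p<h$. Moving a non-median center a distance $s$, to the next point toward the median of its cluster, reduces the total distance by at least $s$. It changes each sorted distance by at most $s$, so the objective decreases. Hence every optimal center is one of at most two medians of its cluster, which leaves fewer than $2^h$ candidates.

## 6. On Some Special Problems

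The first four rows of Table 1 are the problems studied in [4]. In the last two rows the weights decrease linearly. The near-median weights satisfy $\lambda_1/\lambda_m<1+1/m$.

| Problem | $\lambda$ | $h$ |
|---|---|---|
| $p$-median | $(1,\dots,1)$ | $0$ |
| $p$-center | $(1,0,\dots,0)$ | $1$ |
| $p$-$k$-sum | $(1,\dots,1,0,\dots,0)$ | $\le1$ |
| $p$-$\gamma$-centdian | $(1,\gamma,\dots,\gamma)$ | $\le1$ |
| Gini | $\lambda_r=m+1-r$ | $m-1$ |
| near-median | $\lambda_r=m^2+m-r$ | $m-1$ |

*Table 1. Special weight vectors and their numbers of steps.*

**Definition 4 (Weight-Independent Formulation).** A *weight-independent formulation* of $(P,p)$ is a polyhedron $\mathcal K$ with an affine map $g$ such that $(\theta_1(Q),\dots,\theta_m(Q))\in g(\mathcal K)$ for every feasible $Q$. Its bound for the weights $\lambda$ is $\inf_{\xi\in\mathcal K}\sum_k\Delta_kg_k(\xi)$.

Examples are the three-index formulation of [6] and the formulation of [24], together with any valid inequalities that do not depend on $\lambda$. The formulation of [24] has the same bound as the relaxation studied in [4]; see [21].

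**Theorem 11.**

1. *The $p$-center, $p$-$k$-sum and $p$-$\gamma$-centdian problems have an explicit linear relaxation of size $O(m^4)$ that recovers all instances on the line and all $2$-separated instances with clusters of equal size.*
2. *The Gini and near-median problems are strongly NP-hard on $m$-separated instances on the line. Under ETH they cannot be solved there in time $2^{o(m)}$.*
3. *For every large $m$ there is an $m$-separated pair $(P,p)$ on the line for which every weight-independent formulation whose bound equals $\mathrm{OPT}$ for all weight vectors has size $2^{\Omega(m/\log m)}$.*
4. *The near-median problem on the line remains strongly NP-hard if centers may be placed anywhere in $\mathbb R$ and demand points may be repeated.*

*Proof.* Part 1 is Theorem 4 with $h\le1$.

For part 2, apply Proposition 9 with $m=12|E|+7|V|+1$, $\rho=m$ and $\beta=\frac12$. For both weight vectors, $\Delta_k=1$ for all $k<m$. Hence $\varepsilon=1$, every offset lies in $\{0,-\frac12,-1\}$, and the coordinates are half-integers of magnitude $O(m^4)$. This proves strong NP-hardness. Under ETH, $\alpha(G)$ cannot be computed in time $2^{o(|V|+|E|)}$ [17], which gives the second claim.

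For part 3, apply Proposition 9 with the Gini weights, $\beta=0$, and a bounded-degree graph from [14] on $\Theta(m)$ vertices. We may delete isolated vertices, since each adds at most two inequalities to a lift.

The Gini weights have $\Delta=(1,\dots,1)$, so every small perturbation $\Delta+w$ defines a weight vector. Lemma 2, whose proof does not use the map $y$, shows that a face of $\mathcal K$ maps onto
$$
\operatorname{conv}\{(\theta_k(Q_x))_{k\in[m]}: x\text{ stable}\}.
$$
Each vertex $v$ occupies a singleton block $\{r\}$ of a product gadget. So $x_v$ is an affine function of $d_{(r)}=\theta_r-\theta_{r-1}$, where $\theta_0=0$. The face is therefore a lift of the stable set polytope, and the bound follows from [14].

For part 4, start from the Gini instance of part 2. Let $m_0\ge8$ be its number of points, $M=20m_0^2$, and $n=|V|$. Its cluster origins are at least $30M$ apart. Add to each vertex cluster two *guards*, at $-2M$ and $2M+1$, and two *anchors*, at $-4M-\frac12$ and $4M+\frac32$. Allow $2n$ more centers.

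Call the guards and the original non-core points *light*, and let $b$ be their number. Replace every core point and every anchor by $10b$ copies. Let $m$ be the new number of points. For a set $X$ of centers, the near-median objective is
$$
m^2T(X)+H(X),\qquad T(X)=\sum_rd_{(r)}(X),\qquad H(X)=\sum_r(m-r)\,d_{(r)}(X).
$$

A *site* is the segment $[0,1]$ of a vertex cluster, an anchor, or the core point of an additional cluster. There are as many sites as centers, and the sites are at least $4M$ apart. For $x\in[0,1]^V$, let $X_x$ have one center in each site, at position $x_v$ in the segment of $v$.

The core points and the balanced left and right points contribute a constant to $T(X_x)$. The two guards of $v$ contribute $4M+\frac12+\min\{x_v,1-x_v\}$. Hence
$$
T(X_x)=T^*+\sum_v\min\{x_v,1-x_v\},\qquad\text{where } T^*\le10bn+3Mb. \tag{6}
$$

For binary $x$, the guards occupy the first $2n$ ranks. The distances of guards, core points and anchors form a multiset that does not depend on $x$. The weights of the original non-core points in $H$ differ from their Gini weights by a common constant, and the sum of their distances is constant. So the objective at $X_x$ equals $F_{1/2}(x)$ plus a constant.

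It remains to show that every $X$ is at least as expensive as some $X_x$ with $x$ binary.

Suppose first that some site has no center within distance $M$. Then $T(X)\ge10bM>2T^*$, because $n\le M/20$. For binary $x$ the objective at $X_x$ is at most $2m^2T^*$, since $H\le m^2T$. So $X$ is not optimal.

Otherwise each site has exactly one center within distance $M$. Project each center onto its site to obtain some $X_x$, and let $s$ be the largest displacement. The repeated points save at least $10bs$ in total distance, and the light points lose at most $bs$. So $T(X)\ge T(X_x)+s$.

Round $x$ to a nearest binary vector $x'$, and let $s'$ be the largest displacement from $X$ to $X_{x'}$. By (6), $T(X)\ge T(X_{x'})+s'$. Each sorted distance changes by at most $s'$, so $H(X)\ge H(X_{x'})-m^2s'$. Thus $X_{x'}$ is no more expensive than $X$.

The optimal value is therefore a computable constant minus $\alpha(G)/2$, and all numbers in the instance are polynomially bounded. ∎

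## 7. Conclusion

On separated data, polynomial-size exact relaxations exist precisely for the families of weights with a bounded number of distinct values. Closeness to the $p$-median may govern the quality of the particular relaxation studied in [4], but it does not determine what reformulation can achieve. The failures found there for the center, $k$-sum and centdian problems are removed on separated data by a linear program of size $O(m^4)$. For linearly decreasing weights the problem is strongly NP-hard, even when the points are collinear, the clusters are known, and the weights are almost constant.

**Future Research.** Our lower bounds concern exact optimization in the worst case. They leave room for good approximate relaxations and for recovery on random data. The exponent in Theorems 4 and 6 is determined only up to a constant factor. On the line, Remark 2 suggests that a complete classification must also take the positions and heights of the steps into account, and the corresponding question in the plane is open as well. Finally, the threshold relaxation is large when written out in full, and it would be useful to know whether generating its thresholds on demand makes it practical.
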